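# MULTIPLICATIVE GATE REPAIR: AN EXACT LENGTH–BUDGET LAW AND THE ONSET OF DISCONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a retention gate can gain from $d$ products between features of consecutive tokens. The setting is normalized recurrent memory on $T$ independent tokens, with a Kullback–Leibler (KL) budget $\tau$ on the change in its allocation weights. All single-token features are arbitrary measurable functions and may be chosen anew for each length and budget. We compute the best gain, including its constant, in the joint limit $T\to\infty$, $\tau\to0$. The gate matches freely adjustable allocations exactly when $T\tau^{2d+1}\to0$. In general, its normalized gain solves a scalar variational problem involving a ratio of Hankel moment determinants. The gate nonlinearity enters only through one explicit constant. The optimal limiting gate changes qualitatively with length: it is analytic when $T\tau^{2d+1}$ is small and has exactly $d$ jumps when that quantity is large. For one product and bounded symmetric log-concave inputs, we locate the transition in closed form and show that the critical profile is a cube root.

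## 1 INTRODUCTION

Forget gates determine how a recurrent model weights its past inputs (Beck et al., 2024; Li et al., 2025; Lin et al., 2025). In normalized recurrent memory, gates $f_t$ and write strengths $\iota_i$ turn candidate values $z_i$ into the output

$$m_T=\sum_{i=1}^T p_iz_i,\qquad p_i\propto\iota_i\prod_{t=i+1}^Tf_t,\qquad \sum_ip_i=1. \tag{1}$$

Anonymous (2026) studies how far shared gates can move this output when the allocation $p$ must stay within a KL budget of its baseline. On two alternating sequences, a sigmoid gate driven by $z_t-z_{t-1}$ and a bias loses its gain as $T$ grows. Adding the feature $(z_t-z_{t-1})^2$ restores it.

The added square contains one product, $z_{t-1}z_t$. On alternating inputs this product is a function of one token, since each candidate determines the next. On random inputs it is a true interaction. This suggests making all single-token computation free and counting only products. **Up to what length do $d$ products preserve the full gain, and what does the best gate look like beyond that length?**

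We answer both questions at small budgets. The relevant scale is $T\asymp\tau^{-(2d+1)}$, so each product extends the usable length by a factor of order $\tau^{-2}$. If $\kappa$ is the limit of a specified multiple of $T\tau^{2d+1}$, the fraction of the free gain that remains is

$$\max\Big\{\mathbb E[Hz]:\ \operatorname{Var}H+\kappa\Big(\min_{P\text{ monic},\ \deg P=d+1}\mathbb E P(H)^2\Big)^2\le1\Big\}.$$

Here $z$ is a standardized candidate, and the random variable $H$ describes how strongly a write is downweighted. The second term in the constraint is the cost of accumulated gate error. It favors values of $H$ near the $d+1$ roots of a polynomial, and at finite $\kappa$ it forces jumps in the optimal $H$.

Section 2 defines the model, Section 3 states the law, and Section 4 describes the optimal gates. The appendices contain complete proofs.

## 2 MEMORY AND GATES WITH FINITELY MANY PRODUCTS

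**Tokens and candidates.** Let $x_1,\dots,x_T$ be independent and identically distributed (i.i.d.) in any measurable space, and let $z_i=z(x_i)\in\mathbb R$. Throughout, $z$ is bounded, has mean zero and variance one, and has an atomless law whose support is an interval. For vector candidates, $z$ is the standardized projection on the task direction.

**Gate families.** Let $g:\mathbb R\to(0,\infty)$ be continuous, strictly monotone, and analytic near $u_*$, with $g'(u_*)\ne0$. Put $f_*=g(u_*)$, fix $\iota_i=f_*^{i-1}$, and use the gates $f_t=g(u_*+w(x_{t-1},x_t))$. The family $\mathcal W_d$ consists of all functions

$$w(x,y)=k_0(x)+q_0(y)+\sum_{j=1}^dk_j(x)q_j(y) \tag{2}$$

with real measurable $k_j,q_j$. No boundedness or continuity is required. The Bias and Square families of Anonymous (2026) lie in $\mathcal W_0$ and $\mathcal W_1$, respectively. We write $n:=d+1$ throughout.

**Gain and budget.** The baseline $w=0$ gives the uniform allocation $\mathcal U_T$ and the output $m_T^0=T^{-1}\sum_iz_i$. Define

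$$G(w)=\mathbb E[m_T^0-m_T],\qquad \mathcal K(w)=\mathbb E D_{\rm KL}(p\|\mathcal U_T),\qquad B_d(T,\tau)=\sup_{w\in\mathcal W_d:\ \mathcal K(w)\le\tau}G(w).$$

Freely adjustable allocations have optimal gain $\sqrt{2\tau}(1+o(1))$ as $T\to\infty$ and $\tau\to0$ (Appendices C.1 and D). We therefore call $B_d^2/(2\tau)$ the *efficiency*.

For the target $m_T^0-1$, the expected decrease of half the squared error is $G-\frac12\mathbb E(m_T-m_T^0)^2$. By Pinsker's inequality this is $G-O(\tau)$, so the limits below also hold for loss decrease.

**The gate constant.** Let $\ell(w)=\log\{g(u_*+w)/f_*\}$, and let $\psi=\ell^{-1}$ be the inverse gate map. Set

$$c_{jl}=\frac{\psi^{(j+l)}(0)}{j!\,l!},\qquad C_k=(c_{jl})_{j,l=1}^k,\qquad \det C_0=1.$$

We assume that $\det C_d$ and $\det C_n$ are nonzero, and define

$$\delta_n=\frac{\det C_n}{\det C_d},\qquad \gamma_n=\Big|\frac{\delta_n}{\psi'(0)}\Big|,\qquad \kappa_{T,\tau}=\frac{\gamma_n^2}{6}\,T(2\tau)^{2d+1}. \tag{3}$$

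The assumption holds for every $d$ and every baseline for two standard gates (Appendix A.1):

$$\gamma_n=\frac{f_*^n}{n(1-f_*)^{2n-1}}\ \text{ for the sigmoid},\qquad \gamma_n=\frac1{n|\log f_*|^{2n-1}}\ \text{ for } g(u)=\exp(-e^u). \tag{4}$$

## 3 THE LENGTH–BUDGET LAW

### 3.1 A MOMENT PROBLEM

For a real random variable $H$, or its law, put

$$M_n(H)=\inf\{\mathbb EP(H)^2:P\text{ real and monic of degree }n\}\in[0,\infty].$$

When $H$ has finite moments and at least $n$ support points, $M_n(H)$ is the ratio of two consecutive Hankel moment determinants. It vanishes exactly when $H$ takes at most $n$ values. For $\kappa\in[0,\infty]$, define

$$\Gamma_n(\kappa)=\max\{\mathbb E[Hz]:\operatorname{Var}H+\kappa M_n(H)^2\le1\}, \tag{5}$$

with $0\cdot\infty=0$. The maximum ranges over all joint laws of $(H,z)$ with the given marginal for $z$.

Appendix B shows that $\Gamma_n$ is continuous and strictly decreasing, with

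$$\Gamma_n(0)=1,\qquad \Gamma_n(\infty)^2=1-e_n. \tag{6}$$

Here $e_n$ is the least mean squared error of an $n$-level quantizer of $z$ (Max, 1960; Lloyd, 1982). Every mean-zero maximizer has the form $H=h(z)$ with $h$ bounded and nondecreasing. We call such an $h$ an *optimal profile*.

### 3.2 OPTIMAL GAIN AND OPTIMAL GATES

**Theorem 3.1** (Exact length–budget law). *Fix $d\ge0$. Along any sequence with $T\to\infty$, $\tau\to0$ and $\kappa_{T,\tau}\to\kappa\in[0,\infty]$,*

$$\frac{B_d(T,\tau)}{\sqrt{2\tau}}\longrightarrow\Gamma_{d+1}(\kappa).$$

*Every sequence of feasible gates attaining this limit has a subsequence along which, for some optimal profile $h$ and each fixed $t\ge2$,*

$$\frac{\log(f_t/f_*)}{\sqrt{2\tau}}\longrightarrow h(z_t)-h(z_{t-1})\quad\text{in probability}. \tag{7}$$

**Corollary 3.2** (Threshold and limiting efficiencies). *Let $T\to\infty$ and $\tau\to0$.*

1. *The efficiency tends to one if and only if $T\tau^{2d+1}\to0$.*
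2. *If $T\tau^{2d+1}\to\infty$, it tends to $1-e_{d+1}$. For uniform $z$, this equals $1-(d+1)^{-2}$.*
3. *For the sigmoid with $d=0$,*

$$\frac{B_0(T,\tau)^2}{2\tau}=\frac2{1+\sqrt{1+\frac43\big(\frac{f_*}{1-f_*}\big)^2T\tau}}+o(1).$$

The corollary follows by passing to subsequences along which $\kappa_{T,\tau}$ converges. For the last part, $M_1(H)=\operatorname{Var}H$, so $\Gamma_1^2+\kappa\Gamma_1^4=1$.

**Why a moment determinant appears.** The following outline explains the formula. Put $\epsilon=\sqrt{2\tau}$. Weights $p_i\propto e^{-\epsilon H_i}$ require the gate input $\psi(\epsilon(H_t-H_{t-1}))$. Its best approximation of the form (2) leaves, to leading order, the log-gate error

$$\pm\gamma_n\epsilon^{2n}P(H_{t-1})P(H_t),$$

where $P$ is the monic orthogonal polynomial of degree $n$ for the law of $H$. These errors form a random walk with step variance $\gamma_n^2\epsilon^{4n}M_n(H)^2$. The expected variance of a walk across its $T$ positions is asymptotically $T/6$ times its step variance. The walk therefore uses the fraction $\kappa M_n(H)^2$ of the budget.

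The main work is to show that no other gate does better. A small expected KL cost does not bound the log-gates uniformly, and the features may change arbitrarily with $T$. Appendix C handles this with a characteristic-function inequality that retains the exact constant.

## 4 OPTIMAL PROFILES AND THE ONSET OF JUMPS

By (7), the shape of $h$ constrains every asymptotically optimal gate, whatever network computes its features.

**Theorem 4.1** (From analytic profiles to $d$ jumps). *Let $0<\kappa<\infty$, and let $H$ be a mean-zero maximizer in (5). Put $M=M_n(H)$, and let $P$ attain $M$.*

1. *We have $M>0$ and $H=h(z)$, where for some $\lambda>0$,*

$$h(z)\in\arg\min_{a\in\mathbb R}\{V(a)-\lambda za\},\qquad V(a)=\tfrac12a^2+\kappa MP(a)^2. \tag{8}$$

   *The profile $h$ is strictly increasing and has at most $d$ jumps.*

2. *For $d\ge1$, there are $0<\kappa_-\le\kappa_+<\infty$ with the following property. Every optimal profile is analytic when $\kappa<\kappa_-$, and has exactly $d$ jumps inside the support of $z$ when $\kappa>\kappa_+$.*

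With one product, the transition can be located exactly.

**Theorem 4.2** (The critical point for one product). *Let $d=1$, and let $z$ have a symmetric log-concave density. Put*

$$s=\frac{\operatorname{Var}(|z|^{2/3})}{(\mathbb E|z|^{2/3})^2},\qquad \kappa_c=\frac{(1+s/4)^3}{4s}.$$

*For each $0<\kappa<\infty$, the optimal profile is odd and unique up to null sets. It is analytic for $\kappa<\kappa_c$, proportional to $\operatorname{sign}(z)|z|^{1/3}$ at $\kappa=\kappa_c$, and has a jump at zero for $\kappa>\kappa_c$.*

**Example.** Take uniform $z$ and a sigmoid with $f_*=1/2$. Then $\kappa_{T,\tau}=\frac43T\tau^3$, $s=4/21$ and $\kappa_c=1331/882$.

| Limit of $T\tau^3$ | Optimal profile | Limiting efficiency |
|---|---|---|
| $0$ | linear | $1$ |
| in $(0,\,1331/1176)$ | analytic | in $(135/154,\,1)$ |
| $1331/1176$ | cube root | $135/154$ |
| in $(1331/1176,\,\infty)$ | strictly increasing, one jump | in $(3/4,\,135/154)$ |
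| $\infty$ | sign function | $3/4$ |

## 5 DISCUSSION AND CONCLUSION

On independent inputs, the number of products fixes the length up to which shared gates are fully efficient. Enlarging the single-token networks cannot extend it. Near that length, the best gate distorts the reweighting it implements in order to reduce accumulated error. Eventually it splits the candidates into $d+1$ separated groups. All gates satisfying the determinant condition share this behavior after the rescaling (3).

The results assume i.i.d. tokens, fixed write strengths, a uniform baseline and a vanishing budget. They do not cover gates that read a longer history or the recurrent state. The exponential gate fails the determinant condition because its inverse map is linear, and it has no length barrier. An unrestricted function of two tokens also avoids the barrier, since it can evaluate $\psi$ directly. Both exceptions appear in Anonymous (2026).

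## REPRODUCIBILITY AND AI USE STATEMENT

All results are analytic and are proved below. No numerical experiments were run. The paper was written by an AI system.

## APPENDIX GUIDE AND PROOF MAP

Appendices A and B are independent of each other and supply the tools for Appendices C and D. Appendix E discusses earlier work.

| Result | Complete proof |
|---|---|
| Gate constants (4) | Appendix A.1 |
| Properties of $\Gamma_n$ | Appendices B.1–B.2 |
| Theorem 4.1 | Appendices B.2–B.3 |
| Theorem 4.2 | Appendix B.4 |
| Theorem 3.1, upper bound and (7) | Appendix C |
| Theorem 3.1, lower bound | Appendix D |

## A THE INVERSE GATE KERNEL

### A.1 ADDITION FORMULAS

For the sigmoid, with $f=f_*$, we have $\psi(a)=a-\log(1-fe^a)+\log(1-f)$. The identity

$$(1-f)(1-fe^{a+b})=(1-fe^a)(1-fe^b)-f(e^a-1)(e^b-1)$$

gives

$$\psi(a+b)=\psi(a)+\psi(b)-\log\{1-\chi(a)\chi(b)\},\qquad \chi(a)=\frac{\sqrt f\,(e^a-1)}{1-fe^a}.$$

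The number $c_{jl}$ is the coefficient of $a^jb^l$ in $\psi(a+b)$. Expanding the logarithm yields

$$C_k=L\operatorname{Diag}(1,1/2,\dots,1/k)L^\top,$$

where $L_{ji}$ is the coefficient of $a^j$ in $\chi(a)^i$. The matrix $L$ is triangular with diagonal entries $\chi'(0)^i$. Hence every $C_k$ is nonsingular and $\delta_n=\chi'(0)^{2n}/n$. Substituting $\chi'(0)=\sqrt f/(1-f)$ and $\psi'(0)=1/(1-f)$ gives the first formula in (4).

For $g(u)=\exp(-e^u)$, put $L_*=-\log f_*$. Then $\psi(a)=\log(1-a/L_*)$. The same addition formula holds with $\chi(a)=a/(L_*-a)$ and the opposite sign before the logarithm. This gives the second formula.

### A.2 APPROXIMATION BY $d$ PRODUCTS

Let $\mu_j,\mu_j'$, $1\le j\le n$, be signed measures on a fixed compact interval, with uniformly bounded total variation. They may depend on $\epsilon$. Suppose $\mu_j$ and $\mu_j'$ annihilate polynomials of degree below $j$. Put $\pi_j=\int a^j\,d\mu_j$ and $\pi_j'=\int b^j\,d\mu_j'$. Then

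$$A_{jl}:=\iint\psi(\epsilon(b-a))\,d\mu_j(a)\,d\mu_l'(b)=(-1)^j\epsilon^{j+l}\{c_{jl}\pi_j\pi_l'+O(\epsilon)\}. \tag{9}$$

Indeed, $a^jb^l$ is the only monomial of total degree at most $j+l$ that survives both integrations.

**Lemma A.1.** *As $\epsilon\to0$, the following hold.*

*(a) If all $|\pi_j|$ and $|\pi_j'|$ are bounded away from zero, the smallest singular value of $A$ is*

$$\sigma_{\min}(A)=(1+O(\epsilon))\,|\delta_n\pi_n\pi_n'|\,\epsilon^{2n}.$$

*(b) Let $\nu$ be a probability law with compact infinite support, and let $P$ be its monic orthogonal polynomial of degree $n$. There are functions $W_\epsilon$ of the form (2) such that, uniformly on $(\operatorname{supp}\nu)^2$,*

$$\psi(\epsilon(b-a))=W_\epsilon(a,b)+(-1)^n\delta_n\epsilon^{2n}P(a)P(b)+O(\epsilon^{2n+1}).$$

*Proof.* (a) By (9),

$$(A^{-1})_{lj}=\frac{(-1)^j\{(C_n^{-1})_{lj}+O(\epsilon)\}}{\epsilon^{j+l}\pi_j\pi_l'}.$$

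Since $(C_n^{-1})_{nn}=1/\delta_n$, the $(n,n)$ entry has exact order $\epsilon^{-2n}$. All other entries are $O(\epsilon^{-2n+1})$. Now use $\sigma_{\min}(A)=1/\|A^{-1}\|$.

(b) Let $\phi_0=1,\phi_1,\dots,\phi_d$ be the orthonormal polynomials of $\nu$. Take $\mu_j=\mu_j'=\phi_j\nu$ for $1\le j\le d$. Writing $\mathrm{ev}_a$ for the unit mass at $a$, take

$$\mu_n=\mathrm{ev}_a-\sum_{j=0}^d\phi_j(a)\,\phi_j\nu,\qquad \mu_n'=\mathrm{ev}_b-\sum_{j=0}^d\phi_j(b)\,\phi_j\nu.$$

These measures annihilate polynomials of degree at most $d$, and $\pi_n=P(a)$, $\pi_n'=P(b)$. Let $A_{[d]}$ be the leading $d\times d$ block of $A$. It does not depend on $a,b$ and is invertible for small $\epsilon$. Equation (9) gives

$$\frac{\det A}{\det A_{[d]}}=(-1)^n\epsilon^{2n}\{\delta_nP(a)P(b)+O(\epsilon)\}.$$

Row and column operations replace $\mu_n,\mu_n'$ by $\mathrm{ev}_a-\nu$ and $\mathrm{ev}_b-\nu$ without changing this ratio. After the replacement, the ratio is the Schur complement

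$$A_{nn}-\sum_{j,l\le d}A_{nl}(A_{[d]}^{-1})_{lj}A_{jn}.$$

Here $A_{nn}$ equals $\psi(\epsilon(b-a))$ plus a function of $a$ and a function of $b$. Each $A_{nl}$ depends only on $a$, and each $A_{jn}$ only on $b$. The double sum is therefore a sum of $d$ products. □

## B THE MOMENT PROBLEM

### B.1 COMPACTNESS AND ENDPOINTS

**Lemma B.1.** *The infimum defining $M_n$ is attained, and $M_n$ is lower semicontinuous under convergence in law. The maximum (5) is attained, and $\Gamma_n$ is continuous on $[0,\infty]$. If $\kappa_k\to\kappa$, any sequence of mean-zero maximizers at $\kappa_k$ has a subsequence converging in law, jointly with $z$, to a mean-zero maximizer at $\kappa$.*

*Proof.* Replacing the roots of $P$ by their real parts does not increase $|P|$ on $\mathbb R$, so real roots suffice. Let $H_k\Rightarrow H$, and choose real-rooted $P_k$ attaining $M_n(H_k)$ up to $1/k$. Pass to a subsequence realizing $\liminf M_n(H_k)$ along which each root converges in $[-\infty,\infty]$. Let $P$ have the limiting roots, with each infinite root replaced by zero.

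Whenever $a_k\to a$, we have $\liminf|P_k(a_k)|\ge|P(a)|$. Skorokhod representation and Fatou's lemma give $\mathbb EP(H)^2\le\liminf M_n(H_k)$. This proves lower semicontinuity, and a constant sequence gives attainment.

Both the objective and the constraint in (5) are invariant under adding constants to $H$. Mean-zero feasible variables are bounded in $L^2$, hence tight and uniformly integrable. If they are feasible at $\kappa_k\to\kappa$, their subsequential limits are feasible at $\kappa$, and the objectives converge. This proves existence and upper semicontinuity of $\Gamma_n$.

At $\kappa=0$, Cauchy–Schwarz gives the unique mean-zero maximizer $H=z$. Thus at every finite $\kappa$ a maximizer has finite $M_n$. For $0<\vartheta<1$, its multiple $\vartheta H$ is feasible at all nearby $\kappa$. This gives lower semicontinuity at finite $\kappa$, and monotonicity gives it at $\infty$. The last assertion follows. □

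At $\kappa=\infty$, feasible variables take at most $n$ values. For $n=1$, the only mean-zero choice is $H=0$. For $n\ge2$, the identity

$$\min_{a,b}\mathbb E(z-a-bH)^2=1-\operatorname{corr}(H,z)^2$$

proves (6). It also shows that $\Gamma_n(\infty)H$ is an optimal quantizer whenever $H$ is a mean-zero maximizer. An optimal quantizer selects a nearest level, so it is almost surely a nondecreasing function of $z$. It uses all $n$ levels, since otherwise adding a level would reduce its error.

### B.2 THE POINTWISE OPTIMALITY CONDITION

Fix $0<\kappa<\infty$, write $\Gamma=\Gamma_n(\kappa)$, and let $H,M,P$ be as in Theorem 4.1. Small multiples of $z$ are feasible, so $\Gamma>0$. Scaling then shows that the constraint is active. Since $M<\infty$, we have $H\in L^{2n}$, and $P(H)$ is orthogonal to $1,H,\dots,H^d$.

Keep $P$ fixed. On joint laws $(H',z)$ with $H'\in L^{2n}$, define

$$F(H')=\mathbb EH'^2+\kappa\{\mathbb EP(H')^2\}^2.$$

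This functional is convex under mixtures, $F(H)=1$, and $F(H')\le1$ implies feasibility. Consequently the convex set

$$\{(a,b):a\ge F(H'),\ b\le\mathbb E[H'z]\text{ for some }H'\}$$

contains $(1,\Gamma)$ and misses the open quadrant $\{a<1,\ b>\Gamma\}$. Separation gives $\lambda_0,\lambda\ge0$, not both zero, such that $H$ minimizes $\lambda_0F(H')/2-\lambda\mathbb E[H'z]$. Since $\mathbb E[H'z]$ is unbounded, $\lambda_0>0$. Normalize $\lambda_0=1$.

Differentiating along mixtures shows that $H$ minimizes $\mathbb E[V(H')-\lambda zH']$. The smallest pointwise minimizer is a bounded measurable function of $z$ and is an admissible competitor. Hence $H$ is a pointwise minimizer almost surely. In particular,

$$V'(H)=\lambda z. \tag{10}$$

The polynomial $aP'(a)-nP(a)$ has degree below $n$. Multiplying (10) by $H$ and using orthogonality gives

$$\lambda\Gamma=\mathbb EH^2+2n\kappa M^2\in[1,2n]. \tag{11}$$

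Thus $\lambda>0$. By (10), $H$ is atomless, so $M>0$.

Adding the minimality inequalities at two values of $z$ shows that every selection of minimizers is nondecreasing. It is strictly increasing by (10). The minimizer is therefore unique except at countably many $z$, and $H=h(z)$ almost surely.

At a jump of $h$, both one-sided limits minimize $V(a)-\lambda za$, and there is a local maximum between them. Rolle's theorem gives two zeros of $V''$ strictly inside that gap. The gaps are disjoint and $\deg V''=2d$, so there are at most $d$ jumps. This proves Theorem 4.1(1).

Since $M>0$, a maximizer at $\kappa$ has slack at every smaller parameter and can then be scaled up. Hence $\Gamma_n$ is strictly decreasing.

### B.3 SMALL AND LARGE $\kappa$

Let $n\ge2$. By (11), $1\le\lambda\le2n/\Gamma_n(\infty)$ for every $\kappa$.

We use Gaussian quadrature (Szegő, 1975, Sections 3.3–3.4). The roots of $P$ are real and lie in the convex hull of the support of $H$. They carry a probability law with the same moments as $H$ through degree $2n-1$. Some root $r$ therefore satisfies $r^2\le\mathbb EH^2\le1$. Comparing $H$ with $r$ in (8) gives

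$$|H-\lambda z|\le|r-\lambda z|,\qquad\text{hence}\qquad |H|\le1+2\lambda\|z\|_\infty.$$

Thus $H$ and the coefficients of $P$ are bounded uniformly in $\kappa$.

**Small $\kappa$.** Feasibility gives $\kappa M\le\sqrt\kappa$. The polynomials $P^2$ are monic of even degree with bounded coefficients, so $(P^2)''$ is uniformly bounded below on $\mathbb R$. Hence $V''=1+\kappa M(P^2)''\ge1/2$ for small $\kappa$. Then $h(z)=(V')^{-1}(\lambda z)$ is analytic.

**Large $\kappa$.** Take any sequence of maximizers with $\kappa\to\infty$. Along a subsequence,

$$(H,z)\Rightarrow(H_\infty,z),\qquad P\to P_\infty,\qquad \lambda\to\lambda_\infty\ge1.$$

By Appendix B.1, $H_\infty$ takes exactly $n$ values. Since $M\le\kappa^{-1/2}\to0$, those values are the roots of $P_\infty$.

If $\kappa M$ stayed bounded along a further subsequence, the limit of (10) would express $z$ as a polynomial in $H_\infty$. This is impossible because $z$ is atomless. Hence $\kappa M\to\infty$.

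Between consecutive roots of $P_\infty$ lie $d$ critical points $a_1,\dots,a_d$. At each, $(P_\infty^2)''<0$, because $(P_\infty'/P_\infty)'<0$. Eventually $V''(a_j)<0$, so $a_j$ is never a minimizer in (8). Yet $H$ has positive probability near every root of $P_\infty$. The monotone profile must therefore jump across each $a_j$, at $d$ distinct interior points. The original sequence was arbitrary, which proves Theorem 4.1(2).

### B.4 ONE PRODUCT

**Symmetry.** Write $P(a)=(a-b)^2-v$. After the substitution $a=b+\omega$, the objective in (8) is, up to a constant,

$$\tfrac12\omega^2+\kappa M(\omega^2-v)^2-\lambda y\omega,\qquad y=z-b/\lambda.$$

Thus $H=b+\omega(y)$ with $\omega$ odd and strictly increasing. Orthogonality of $P(H)$ to $1$ and $H$ gives

$$\operatorname{Cov}(\omega(y),\omega(y)^2)=0. \tag{12}$$

Suppose $b\ne0$. By reflecting $(H,z)$ we may assume $c=-b/\lambda>0$. If $\varrho$ is the density of $z$, then

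$$\varsigma(t):=\mathbb E[\operatorname{sign}y\mid |y|=t]=\frac{\varrho(t-c)-\varrho(t+c)}{\varrho(t-c)+\varrho(t+c)}.$$

Symmetry and log-concavity make $\varsigma$ nonnegative and nondecreasing on the support of $|y|$. It equals one near the upper endpoint of that support.

The covariance in (12) equals $\operatorname{Cov}(\varsigma(|y|)\omega(|y|),\omega(|y|)^2)$. The first argument is a nonconstant nondecreasing function of $|y|$, and the second is strictly increasing. Their covariance is positive, a contradiction.

Hence $b=0$, $h$ is odd, $v=\mathbb EH^2$ and $M=\operatorname{Var}(H^2)$.

**Uniqueness.** Every mean-zero maximizer now has the form $\operatorname{sign}(z)\sqrt{Q(|z|)}$, with $Q$ in the convex set

$$\{Q\ge0:\mathbb EQ+\kappa(\operatorname{Var}Q)^2\le1\}.$$

Every element of this set gives a feasible variable. The objective $\mathbb E[|z|\sqrt Q]$ is strictly concave, so the maximizer is unique. By Lemma B.1 and the uniform bound on $H$, both $v$ and $M$ are continuous in $\kappa$.

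**The transition.** Equation (10) becomes

$$4\kappa M\,h(z)^3+(1-4\kappa Mv)\,h(z)=\lambda z.$$

If $4\kappa Mv<1$, then $V''>0$ and $h$ is analytic. If $4\kappa Mv>1$, the two wells of $V$ give $h(0\pm)=\pm\sqrt{v-1/(4\kappa M)}$.

In the case of equality, $h$ is a multiple of the cube root, so $M=sv^2$. The equations $4\kappa Mv=1$ and $v+\kappa M^2=1$ then force

$$v=(1+s/4)^{-1},\qquad \kappa=\kappa_c.$$

By Appendix B.3 and $\Gamma_2(\infty)^2\le v\le1$, the continuous function $4\kappa Mv$ tends to zero as $\kappa\to0$ and to infinity as $\kappa\to\infty$. It can equal one only at $\kappa_c$. This proves Theorem 4.2.

For uniform $z$, the critical variance is $v=21/22$, and the squared correlation of $z$ with its cube root is $45/49$. Their product is the efficiency $135/154$.

## C THE UPPER BOUND FOR ARBITRARY GATES

Consider any sequence of feasible $w\in\mathcal W_d$ in the regime of Theorem 3.1. We pass to subsequences freely and usually suppress the sequence index. Put

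$$\epsilon=\sqrt{2\tau},\qquad Y(x,y)=\frac{\ell(w(x,y))}{\epsilon},\qquad X_i=\frac{\log(Tp_i)}{\epsilon}.$$

By (1),

$$X_i-X_{i+1}=Y(x_i,x_{i+1}). \tag{13}$$

We construct a variable $H$, feasible in (5), such that $G/\epsilon\to\mathbb E[Hz]$ along a subsequence.

### C.1 LINEARIZING THE BUDGET

Let $\varphi(u)=u\log u-u+1$ and $\zeta(u)=\operatorname{sign}(u-1)\sqrt{2\varphi(u)}$. The function $\zeta$ is strictly increasing, and near $u=1$ it equals $u-1+O((u-1)^2)$. Together with the behavior at zero and infinity, this gives

$$|u-1-\zeta(u)|\le C\varphi(u)\qquad(u\ge0).$$

Put $\xi_i=\zeta(Tp_i)/\epsilon$. Let $I$ be uniform on $\{1,\dots,T\}$ and independent of the tokens. Since $\mathcal K=\mathbb E\varphi(Tp_I)$ and $G=-\mathbb E[(Tp_I-1)z_I]$,

$$\mathbb E\xi_I^2\le1,\qquad G/\epsilon=-\mathbb E[\xi_Iz_I]+O(\epsilon),\qquad X_I-\xi_I\to0\ \text{ in probability}. \tag{14}$$

The last assertion uses $\log u=\zeta(u)+O(\zeta(u)^2)$ near $u=1$.

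These facts hold for any feasible allocation, so Cauchy–Schwarz gives the free upper bound $G\le\epsilon(1+o(1))$. With (13), they also show that the laws of $Y(x,y)$, for independent tokens $x,y$, are tight.

### C.2 A CHARACTERISTIC-FUNCTION INEQUALITY

For four independent tokens, define the effect of resampling a middle token:

$$r(x,y,y',x')=\sqrt T\,\{Y(x,y)+Y(y,x')-Y(x,y')-Y(y',x')\}.$$

A subscript on $\mathbb E$ indicates integration over the named tokens only. For fixed $t\in\mathbb R$ and $K>0$, put

$$v(x,x')=\mathbb E_{y,y'}\min\{K,\ T(1-\cos(tr/\sqrt T))\},\qquad \theta_T(t,K)=\mathbb Ev,$$

$$a_T(t)=\mathbb E_x\big|\mathbb E_ye^{\mathrm itY(y,x)}\big|\cdot\mathbb E_x\big|\mathbb E_ye^{\mathrm itY(x,y)}\big|.$$

Let $\Lambda(\theta)=\mathbb Ee^{-\theta|U-U'|/4}$, where $U,U'$ are independent and uniform on $[0,1]$. This function decreases from one to zero, and $\Lambda'(0)=-1/12$.

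**Lemma C.1.** *For fixed $t$ and $K$,*

$$1-t^2\le a_T(t)\,\Lambda(\theta_T(t,K))+o(1). \tag{15}$$

*Moreover, the laws of $r$ are tight.*

*Proof.* Given $I$, choose $J$ uniformly among the indices of the same parity, independently of the tokens. Then $J$ is uniform, and $I,J$ are conditionally i.i.d. given the tokens and the parity. Thus $\mathbb E(\xi_I-\xi_J)^2\le2$. By (14) and $\cos u\ge1-u^2/2$,

$$\mathbb E\cos\{t(X_I-X_J)\}\ge1-t^2+o(1). \tag{16}$$

Fix $i<j$ with $j-i=2N+2$ and $N\ge1$. Condition on $x_{i+1},x_{i+3},\dots,x_{j-1}$. By (13), $X_i-X_j$ is then a sum of $N+2$ independent terms. Two are the end terms $Y(x_i,x_{i+1})$ and $Y(x_{j-1},x_j)$. The others have the form $Y(x,y)+Y(y,x')$, where $x,x'$ are consecutive conditioned tokens.

If $\Phi$ is the conditional characteristic function of such a term at $t$, then

$$1-|\Phi|^2=\mathbb E_{y,y'}\{1-\cos(tr/\sqrt T)\}\ge v(x,x')/T.$$

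Hence $|\Phi|\le e^{-v(x,x')/(2T)}$.

The $N$ resulting values of $v$ lie in $[0,K]$ and form a 1-dependent sequence. Their sum has mean $N\theta_T$ and variance at most $3NK^2$. The two end terms involve different conditioned tokens. Since $e^{-u}$ is 1-Lipschitz for $u\ge0$, we obtain

$$\big|\mathbb Ee^{\mathrm it(X_i-X_j)}\big|\le a_T(t)\,e^{-N\theta_T/(2T)}+O(K/\sqrt T).$$

Average over $(I,J)$ and use $|I-J|/T\Rightarrow|U-U'|$. Together with (16), this proves (15).

For $0\le t\le1/2$, inequality (15) gives $\limsup\theta_T(t,K)\le\Lambda^{-1}(3/4)$, independently of $K$. There is an absolute $c\in(0,1]$ such that, for every real $u$,

$$1-\cos(tu)\ge c\min\{u^2,1\}$$

on a subset of $t\in[0,1/2]$ of measure at least $c$. For $T\ge K$, it follows that

$$c^2K\,\mathbb P(r^2\ge K)\le\int_0^{1/2}\theta_T(t,K)\,dt.$$

The reverse Fatou lemma gives $\limsup\mathbb P(r^2\ge K)\le C/K$, which proves tightness. □

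### C.3 SEPARATING THE PROFILE FROM THE RESIDUAL

Tightness provides a nonnegative, nondecreasing, unbounded function $\Omega$ for which $\mathbb E\Omega(|Y|)$ and $\mathbb E\Omega(|r|)$ are bounded along the sequence. By Fubini's theorem, we can choose deterministic tokens $x^0,y^0$, depending on the sequence index, so that

$$\mathbb E_{x,y}\big[\Omega(|Y(x,y^0)|)+\Omega(|Y(y,x^0)|)+\Omega(|Y(y^0,x^0)|)+\Omega(|r(x,y,y^0,x^0)|)\big]$$

stays bounded. Define

$$\alpha(x)=-Y(x,y^0),\qquad \beta(y)=Y(y^0,x^0)-Y(y,x^0),\qquad \rho(x,y)=r(x,y,y^0,x^0).$$

Their laws are tight, and

$$Y(x,y)=\beta(y)-\alpha(x)+\rho(x,y)/\sqrt T. \tag{17}$$

Define the rectangle difference

$$Z=\rho(x,y)-\rho(x,y')-\rho(x',y)+\rho(x',y').$$

It equals the corresponding rectangle difference of $\sqrt T\,Y$.

Evaluate $z,\alpha,\beta,\rho,r$ on all tuples with distinct indices from an infinite i.i.d. token sequence. Along a subsequence, this countable array converges in law. We mark its limit by the subscript $\infty$.

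By (17), $a_T(t)\to|\mathbb Ee^{\mathrm it\alpha_\infty}|\,|\mathbb Ee^{\mathrm it\beta_\infty}|$. Also $\theta_T(t,K)\to\mathbb E\min\{K,t^2r_\infty^2/2\}$. Taking the limit in (15) and then letting $K\to\infty$ gives

$$1-t^2\le|\mathbb Ee^{\mathrm it\alpha_\infty}|\,|\mathbb Ee^{\mathrm it\beta_\infty}|\,\Lambda(t^2\mathbb Er_\infty^2/2).$$

In particular, $\mathbb Er_\infty^2<\infty$. For any random variable $S$ with an independent copy $S'$,

$$-\log|\mathbb Ee^{\mathrm itS}|\ge\tfrac12\mathbb E\{1-\cos t(S-S')\}.$$

Take negative logarithms, divide by $t^2$, and let $t\to0$. Fatou's lemma yields

$$\tfrac12\operatorname{Var}\alpha_\infty+\tfrac12\operatorname{Var}\beta_\infty+\tfrac1{24}\mathbb Er_\infty^2\le1. \tag{18}$$

We next compare $r_\infty$ with $Z_\infty$. Put $r^{(k)}=r(x_k,y,y',x_k')$, with all displayed tokens independent. This infinite sequence is exchangeable, and so is its limit. Hence $\mathbb E[r_\infty^{(1)}r_\infty^{(2)}]\ge0$.

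Moreover, $r^{(1)}-r^{(2)}=Z'+Z''$. Here $Z'$ is the rectangle difference on rows $x_1,x_2$ and columns $y,y'$, and $Z''$ is the one on rows $y,y'$ and columns $x_1',x_2'$. Exchanging $x_1$ and $x_2$ changes the sign of $Z'$ alone. The identity and this symmetry pass to the limit, so the parallelogram law gives

$$2\mathbb EZ_\infty^2=\mathbb E(r_\infty^{(1)}-r_\infty^{(2)})^2\le2\mathbb Er_\infty^2. \tag{19}$$

### C.4 IDENTIFYING THE GAIN

Read indices modulo $T$. Along a further subsequence,

$$\big(\xi_{I+k},\,z_{I+k},\,\alpha(x_{I+k}),\,\beta(x_{I+k})\big)_{k\ge0}$$

converges in law to a stationary sequence $(\bar\xi_k,\bar z_k,\bar\alpha_k,\bar\beta_k)$. The triples $(\bar z_k,\bar\alpha_k,\bar\beta_k)$ are i.i.d., and $\mathbb E\bar\xi_k^2\le1$. A fixed window wraps around with vanishing probability. Equations (13), (14) and (17) therefore give

$$\bar\xi_k-\bar\xi_{k+1}=\bar\beta_{k+1}-\bar\alpha_k.$$

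Summing,

$$\sum_{k=1}^N(\bar\beta_k-\bar\alpha_k)=\bar\xi_0-\bar\xi_N+\bar\alpha_0-\bar\alpha_N.$$

By (18), the right side is bounded in $L^2$ uniformly in $N$. The summands are i.i.d., so they vanish. Write $H_k=\bar\alpha_k=\bar\beta_k$, and let $(H,z)$ have the law of $(H_0,\bar z_0)$.

The variable $S=\bar\xi_k+H_k$ does not depend on $k$. By stationarity,

$$\mathbb E[S\bar z_0]=\mathbb E\Big[S\cdot\frac1N\sum_{k<N}\bar z_k\Big]\longrightarrow0.$$

The products $\xi_Iz_I$ are bounded in $L^2$, hence uniformly integrable. Combining (14), (18) and (19) gives

$$G/\epsilon\to\mathbb E[Hz],\qquad \operatorname{Var}H+\tfrac1{24}\mathbb EZ_\infty^2\le1. \tag{20}$$

### C.5 THE COST OF HAVING ONLY $d$ PRODUCTS

Fix $N$, and take independent tokens $y_1,\dots,y_N,y_1',\dots,y_N'$. Let $R$ be the matrix $(\rho(y_a,y_b'))$ after centering its rows and columns. Absorbing the removed means into $\alpha$ and $\beta$ gives

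$$Y(y_a,y_b')=\hat\beta_b-\hat\alpha_a+R_{ab}/\sqrt T.$$

The triple $(\hat\alpha,\hat\beta,R)$ converges in law, and the limits of $\hat\alpha$ and $\hat\beta$ are two independent i.i.d. samples of $H$. Denote their empirical laws by $\nu_N$ and $\nu_N'$.

Define the matrices

$$W_{ab}=\psi\big(\epsilon(\hat\beta_b-\hat\alpha_a+R_{ab}/\sqrt T)\big)=w(y_a,y_b'),\qquad \Psi_{ab}=\psi(\epsilon(\hat\beta_b-\hat\alpha_a)).$$

By (2), the doubly centered version of $W$ has rank at most $d$. This property depends only on the triple $(\hat\alpha,\hat\beta,R)$. By Skorokhod representation, we may retain it and assume that the triple converges almost surely. We claim that, almost surely,

$$\|R_\infty\|_{\rm Frob}^2/N^2\ge6\kappa\,M_n(\nu_N)M_n(\nu_N'). \tag{21}$$

Only outcomes with both moment factors positive need attention. For these, the orthonormal polynomials $\phi_j,\phi_j'$, $j\le n$, of the empirical laws of $\hat\alpha,\hat\beta$ eventually exist and converge, when normalized to have positive leading coefficients.

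Form $N\times n$ matrices $Q,Q'$ with entries $\phi_j(\hat\alpha_a)/\sqrt N$ and $\phi_j'(\hat\beta_b)/\sqrt N$, for $1\le j\le n$. Their columns are orthonormal and orthogonal to constants. Thus $Q^\top WQ'$ is singular, and

$$\sigma_{\min}(Q^\top\Psi Q'/N)\le\frac{\|W-\Psi\|_{\rm Frob}}N\le(|\psi'(0)|+o(1))\,\frac{\epsilon\,\|R\|_{\rm Frob}}{N\sqrt T}.$$

The matrix on the left has the form (9), with $\pi_j^2\to M_j(\nu_N)>0$ and $\pi_j'^2\to M_j(\nu_N')>0$. Lemma A.1(a) gives

$$\|R\|_{\rm Frob}^2/N^2\ge(1+o(1))\,\gamma_n^2T\epsilon^{4n-2}M_n(\nu_N)M_n(\nu_N').$$

Since $\gamma_n^2T\epsilon^{4n-2}=6\kappa_{T,\tau}$, this proves (21). When $\kappa=\infty$, it shows that the product of the moment factors vanishes almost surely.

For a doubly centered matrix,

$$\sum_{a,a',b,b'}(R_{ab}-R_{ab'}-R_{a'b}+R_{a'b'})^2=4N^2\|R\|_{\rm Frob}^2.$$

Each term either vanishes or is a squared rectangle difference. Taking expectations in (21) therefore yields

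$$\tfrac1{24}\mathbb EZ_\infty^2\ge\kappa\,\mathbb E[M_n(\nu_N)M_n(\nu_N')].$$

Now let $N\to\infty$. Empirical laws converge almost surely, so Lemma B.1 and Fatou's lemma give $\frac1{24}\mathbb EZ_\infty^2\ge\kappa M_n(H)^2$.

By (20), $H$ is feasible in (5). The argument applies to every subsequence, and hence $\limsup G/\epsilon\le\Gamma_n(\kappa)$.

**Convergence of optimal gates.** If $G/\epsilon\to\Gamma_n(\kappa)$, then $H$ is a maximizer. Thus $H=h(z)+c$ for an optimal profile $h$ and a constant $c$. The monotone function $h$ is continuous at almost every value of $z$. The continuous mapping theorem shows that $\alpha(x)-h(z(x))$ and $\beta(x)-h(z(x))$ both converge in probability to $c$. Equation (17) gives (7). □

## D GATES ATTAINING THE LIMIT

Let $H=h(z)$ be a mean-zero maximizer at $\kappa$, and write $H(x)=h(z(x))$ and $H_i=H(x_i)$. Fix $0<\vartheta<1$ and put $\eta=\vartheta\sqrt{2\tau}$.

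We use two expansions. If $p_i\propto e^{-s_i}$, then

$$D_{\rm KL}(p\|\mathcal U_T)=\tfrac12\widehat{\operatorname{Var}}(s)+O(\|s\|_\infty^3),\qquad m_T^0-m_T=\widehat{\operatorname{Cov}}(s,z)+O(\|s\|_\infty^2), \tag{22}$$

where hats denote moments over a uniform index. They follow by Taylor expansion along $p_i(u)\propto e^{-us_i}$, $0\le u\le1$. The remainders involve third centered moments under $p(u)$, so their constants are independent of $T$ and $s$.

**Finite $\kappa$.** Here $H$ is bounded and atomless. Put $M=M_n(H)$, apply Lemma A.1(b) to its law, and set

$$w(x,y)=W_\eta(H(x),H(y))+b_\eta\in\mathcal W_d.$$

Define $E(x,y)=\ell(w(x,y))-\eta\{H(y)-H(x)\}$. For $b_\eta=O(\eta^{2n})$, the mean value theorem gives

$$E=\pm\gamma_n\eta^{2n}P(H(x))P(H(y))+O(\eta^{2n+1})+b_\eta\{1/\psi'(0)+O(\eta)\}.$$

Since $\mathbb EP(H)=0$, the intermediate value theorem supplies $b_\eta=O(\eta^{2n+1})$ with $\mathbb EE=0$.

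The allocation is then $p_i\propto e^{-s_i}$, where

$$s_i=\eta H_i+S_i,\qquad S_i=\sum_{t=2}^iE(x_{t-1},x_t).$$

The increments of $S$ are centered, 1-dependent and uniformly $O(\eta^{2n})$. Their variance is $\gamma_n^2M^2\eta^{4n}(1+O(\eta))$. Their lag-one covariance is $O(\eta^{4n+1})$, again because $\mathbb EP(H)=0$. Hence

$$\mathbb E\widehat{\operatorname{Var}}(S)=\frac1{2T^2}\sum_{i,j}\mathbb E(S_i-S_j)^2=\frac T6\gamma_n^2M^2\eta^{4n}(1+o(1)).$$

The even and odd increments each form an independent sequence. Doob's $L^4$ inequality gives

$$\mathbb E\max_i|S_i|^4=O(T^2\eta^{8n})=O(\eta^4),$$

where the last step uses $\kappa<\infty$. The expected remainders in (22) are therefore $O(\eta^3)$ and $O(\eta^2)$.

At most two increments involve any given token. Thus $\mathbb E[S_iH_j]$ and $\mathbb E[S_iz_j]$ are $O(\eta^{2n})$, uniformly in $i,j$. Substitution in (22) yields

$$\frac{\mathcal K}\tau\to\vartheta^2\operatorname{Var}H+\vartheta^{4n}\kappa M^2\le\vartheta^2<1,\qquad \frac G{\sqrt{2\tau}}\to\vartheta\,\Gamma_n(\kappa).$$

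**Infinite $\kappa$.** Now $H$ takes $n$ values $h_1,\dots,h_n$. Take

$$w(x,y)=\psi(\eta(H(y)-h_n))+\sum_{j=1}^d\mathbf 1\{H(x)=h_j\}\big[\psi(\eta(H(y)-h_j))-\psi(\eta(H(y)-h_n))\big].$$

This function belongs to $\mathcal W_d$ and equals $\psi(\eta(H(y)-H(x)))$. Hence $s_i=\eta H_i$ exactly. Equation (22) gives $\mathcal K/\tau\to\vartheta^2\operatorname{Var}H<1$ and $G/\sqrt{2\tau}\to\vartheta\,\Gamma_n(\infty)$.

In both cases the gates are eventually feasible. Letting $\vartheta\uparrow1$ completes the proof of Theorem 3.1. Taking $s_i=\eta z_i$ in (22) similarly attains the free value $\sqrt{2\tau}(1+o(1))$. □

## E RELATED WORK: GATED MEMORY, FLAT KERNELS AND MOMENTS

**Finite-budget repair.** The memory model, the allocation budget, the inverse gate map and the mechanism of accumulated drift are taken from Anonymous (2026), the closest earlier work. Its Theorem 4.2 gives rates up to constants for periodic inputs under an assumed drift order. Its Theorem C.1 and Corollary H.3 give sharp crossovers for one coefficient on alternating inputs, and Corollary 3.2(3) above has the same algebraic form. Theorem 3.1 here gives the exact limit for every $d$, on random inputs, after optimizing over the features themselves.

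Theorem 5.1 of that paper also provides a comparison of constructions. Its powers $(z_t-z_{t-1})^j$, $j\le d+1$, use $d$ products and leave an error of order $d+2$ in the step size. With budget-dependent features, Lemma A.1(b) reaches order $2d+2$ using the same number of products.

**Gates as weights.** Li et al. (2025) interpret gated linear attention as data-dependent sample weighting and study how the gating function restricts the weights in in-context regression. Their objective has no allocation budget. The free small-budget response $\sqrt{2\tau\operatorname{Var}z}$ is classical; see Lam (2016).

**Flat kernel limits.** Barthelmé & Usevich (2021) obtain the leading terms of the eigenvalues of smooth kernel matrices in the flat limit and relate their eigenvectors to orthogonal polynomials. Lemma A.1 is a centered variant of that calculation with two node sets, and we claim no novelty for its method. In the present problem the distribution of the nodes is itself optimized, which produces the moment penalty in (5).

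**Coboundaries and concentration.** Splitting a stationary sum into a telescoping part and a fluctuating part goes back to Gordin (1969). The principle that tight sums are coboundaries appears in Schmidt (1977). Controlling concentration through integrated characteristic functions follows Esseen (1968). Appendix C adapts these ideas to kernels that change with $T$ and keeps the exact contribution of the fluctuating part.

**Moments and quantization.** Lindsay (1989) studies moment determinants and their relation to the number of support points. The endpoint $\kappa=\infty$ of (5) is the quantization problem of Max (1960) and Lloyd (1982). The jumps in (8) arise by the common-tangent mechanism familiar from Landau theory, which also has a cube-root critical law. Here that potential, and the location of its critical point, are derived from the recurrent memory problem.
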